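# How far degree correlations can improve network controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree correlations change the fraction $n_{\rm D}$ of driver nodes needed to control a directed network. Here we ask how far they can lower it, in large random networks with a fixed degree distribution of finite mean. We prove that suitable out-in correlations always bring $n_{\rm D}$ within $\tau/e$ of the minimum over all networks with that distribution, where $\tau\in[0,1]$ measures the mismatch between the in- and out-degree distributions. This bound is sharp for every $\tau$, even if correlations of every type and strength are allowed. If all nonzero degrees are at least $\delta$, the worst-case gap is $(0.1619\ldots)\tau$ for $\delta=2$. For each fixed $\delta\ge3$ it is asymptotic to $\left(\frac{\delta-1}{\delta}\tau\ln\frac1\tau\right)^{\delta}$ as $\tau\to0$. We also construct degree distributions for which the best correlations give $n_{\rm D}$ close to 0, while the maximum-entropy ensemble has $n_{\rm D}$ close to 1 for every attainable value of the four Pearson coefficients.

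---

The number of driver nodes of a directed network with $N$ nodes is $N_{\rm D}=\max(N-\nu,1)$, where $\nu$ is the size of a maximum matching [1]. In uncorrelated random networks the density $n_{\rm D}=N_{\rm D}/N$ is fixed by the degree distribution [1, 2]. Pósfai, Liu, Slotine and Barabási [3] studied how correlations change this value. By simulation and by expanding around the uncorrelated case, they found that assortative out-in correlations lower $n_{\rm D}$, that in-in and out-out correlations raise it, and that in-out correlations leave it unchanged. They proposed searching for the structure that minimizes $n_{\rm D}$. An expansion for weak correlations cannot locate this optimum, which leaves a question: how close to the best possible network can correlations take us?

Earlier work supplies the benchmark and the tools. Ghasemi, Pósfai and D'Souza [4] bounded $N_{\rm D}$ over all networks with a given degree sequence. They found that the minimum is set by the sources and sinks, and observed numerically that minimizing networks tend to have higher out-in correlations. Bordenave, Lelarge and Salez [5] derived the limiting matching number of uncorrelated networks rigorously. Ameen, Sentenac and Yu [6] extended this formula to two node types on each side and used it to compare designs of a matching market. Dietzfelbinger and Rink [7] optimized the degrees themselves in an uncorrelated model. To our knowledge, no earlier work bounds the optimum over correlations at fixed degrees.

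In Sec. I A we define this optimum, and in Sec. I B we give sharp worst-case bounds on its distance from the benchmark. In Sec. I C we show that tuning the Pearson coefficients can miss it almost completely. Sec. I D presents the analytical framework, and Sec. II discusses what remains open. The proofs are in Sec. III.

## I. Results

### A. The optimal correlation profile

The *type* of a node is its degree pair $u=(u_{\rm in},u_{\rm out})$. We fix a distribution $P(u)$ whose mean in- and out-degrees both equal $c\in(0,\infty)$. We write $p_j$ for its out-degree distribution and $q_k$ for its in-degree distribution. A *correlation profile* specifies the number $\ell(u,v)\ge0$ of links per node from type $u$ to type $v$, subject to

$$\sum_v\ell(u,v)=u_{\rm out}P(u),\qquad \sum_u\ell(u,v)=v_{\rm in}P(v).$$

Thus $\ell/c$ is the full joint distribution of the four degrees at the ends of a link, as in Ref. [3]. An *out-in profile* has the form

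$$\ell(u,v)=\ell_{jk}\,\frac{P(u)}{p_j}\,\frac{P(v)}{q_k},\qquad j=u_{\rm out},\quad k=v_{\rm in}.\tag{1}$$

Each profile defines a random network [8]. We fix consistent node and link counts whose ratios to $N$ tend to $P$ and $\ell$, with $(c+o(1))N$ links in total. We then pair the out-stubs and in-stubs (half-links) uniformly at random subject to these counts, allowing self-loops and multiple links. Lemma 2 below shows that $N_{\rm D}/N$ converges in probability to a constant $n_{\rm D}(\ell)$. We compare

$$n_{\rm D}^{\rm opt}=\inf_\ell n_{\rm D}(\ell)\qquad\text{with}\qquad n_{\rm D}^{\min}=\max(p_0,q_0).$$

The second quantity is the limiting minimum over all networks with distribution $P$ [4]. Indeed, matching links cannot start at sinks or end at sources. Conversely, we can first wire a matching of the largest size this permits and then pair the remaining stubs.

Two examples show what is at stake. First, let both degrees of a node equal 3, except for a fraction $h$ of hubs whose degrees both equal $H$. Without correlations at most $9/c$ links per node avoid the hubs, so $n_{\rm D}\ge1-2h-9/c$. This is close to 1 if $h$ is small and $hH$ is large. Linking only nodes of equal degree instead produces regular networks, with $n_{\rm D}=0$.

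Second, let all in-degrees equal $d$ and all out-degrees equal 1, except for rare hubs that supply the remaining links. Again $n_{\rm D}^{\min}=0$. Yet under every profile a fraction of at least about $(1-1/d)^d$ of the nodes receive links only from hubs, and almost all of these are driver nodes. For large $d$ this fraction tends to $1/e$. We show next that no distribution is worse.

### B. Bounds based on the degree distribution

Let $w=1-n_{\rm D}^{\min}$. We define the *asymmetry* of $P$ as

$$\tau=1-\frac1w\sum_{k\ge1}\min(p_k,q_k)\in[0,1].\tag{2}$$

Without sources and sinks, $\tau$ is the total variation distance between $p$ and $q$. We also need the constants

$$\kappa_k=\max_{0\le x\le1}\left[(1-x)^k-1+x-x\ln x\right].\tag{3}$$

They decrease to zero, starting with $\kappa_1=1/e$, $\kappa_2\approx0.1619$ and $\kappa_3\approx0.061$. They are known from cuckoo hashing as the fraction of unplaced items in a fully loaded table with $k$ choices per item [5, 9].

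**Theorem 1.** *Suppose that $P$ has finite mean and that all its nonzero degrees are at least $\delta\ge1$. Then some out-in profile satisfies*

$$n_{\rm D}(\ell)-n_{\rm D}^{\min}\le\min\Big\{\kappa_\delta\,\tau w,\ \sum_{k\ge1}\kappa_k|p_k-q_k|\Big\}.$$

In particular, correlations can always produce a matching of at least $1-1/e$ times the largest size that the degrees allow. Neither the mean degree nor the degree heterogeneity enters the bound.

To state how far Theorem 1 can be improved, let $g_\delta(\tau)$ be the supremum of $n_{\rm D}^{\rm opt}-n_{\rm D}^{\min}$ over distributions with finite mean, asymmetry $\tau$, and all nonzero degrees at least $\delta$.

**Theorem 2.** *The worst-case gap has three regimes:*

*(i) $g_1(\tau)=\tau/e$ for all $\tau\in[0,1]$;*

*(ii) $g_2(\tau)=\kappa_2\tau$ for all $\tau\in[0,1]$;*

*(iii) for each fixed $\delta\ge3$, we have $g_\delta(1)=\kappa_\delta$ and*

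$$g_\delta(\tau)=(1+o(1))\left(\frac{\delta-1}{\delta}\,\tau\ln\frac1\tau\right)^{\delta}\qquad(\tau\to0).$$

The upper bounds use only out-in profiles. The lower bounds hold for all profiles, and their proofs still apply if the types carry community labels from a fixed countable set.

The regimes have a simple interpretation. The degrees shared by $p$ and $q$ can be arranged into regular networks, which are perfectly matched. For $\delta\ge3$ these networks can lend links to the mismatched nodes, losing to leading order only the nodes that give up all their links. For $\delta\le2$ they may consist, in the bipartite representation, of single links or cycles, which have nothing to spare.

### C. Tuning the correlation coefficients

In practice correlations are usually set through the four Pearson coefficients $r^{(\alpha-\beta)}$, $\alpha,\beta\in\{{\rm in},{\rm out}\}$ [3]. Suppose that $P$ has finite support and that all four coefficients are defined. They are then affine functions of $\ell$. We call a vector of four coefficients *attainable* if some profile has it. Among the profiles with this vector, a unique *maximum-entropy profile* maximizes the Shannon entropy of $\ell/c$. It describes rewiring that constrains the coefficients and nothing else.

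**Theorem 3.** *For every $\varepsilon>0$ there is a finitely supported distribution $P$, without sources or sinks, such that:*

*(i) some out-in profile has $n_{\rm D}\le\varepsilon$;*

*(ii) for every attainable vector of the four coefficients, the maximum-entropy profile has $n_{\rm D}\ge1-\varepsilon$;*

*(iii) a uniformly random pairing of the stubs, conditioned on its four coefficients lying in any fixed open box that contains an attainable vector, has $N_{\rm D}\ge(1-\varepsilon)N$ with probability tending to 1.*

*In (iii) there are exactly $NP(u)$ nodes of each type $u$, and $N\to\infty$ through values for which these numbers are integers.*

For these distributions correlations can remove almost all driver nodes. Adjusting the coefficients, even jointly and up to their extreme values, removes almost none.

### D. Analytical framework

We split each node into an out-copy and an in-copy, so that $\nu$ is the matching number of a bipartite graph. To build profiles from simple parts, we allow some stubs to remain unused.

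A *system* consists of countably many out-classes $u$, with masses $p_u>0$ and degrees $j_u\ge1$, and in-classes $v$, with masses $q_v>0$ and degrees $k_v\ge1$. The stub masses $\sum_u j_up_u$ and $\sum_v k_vq_v$ are finite. The link masses $\ell_{uv}\ge0$ satisfy

$$\sum_v\ell_{uv}\le j_up_u,\qquad\sum_u\ell_{uv}\le k_vq_v.$$

A profile gives a system in which equality holds. Its classes are the types, with copies of degree zero omitted.

For vectors $(x_v)$ and $(y_u)$ with entries in $[0,1]$, put

$$X_u=\frac{\sum_v\ell_{uv}x_v}{j_up_u},\qquad Y_v=\frac{\sum_u\ell_{uv}y_u}{k_vq_v},$$

$$\Phi(x,y)=\sum_up_u\left[1-(1-X_u)^{j_u}\right]+\sum_vq_v\left[1-(1-Y_v)^{k_v}\right]-\sum_{u,v}\ell_{uv}y_ux_v.$$

With the convention $0^0=1$, the cavity equations [1, 3, 10] take the form

$$y_u=(1-X_u)^{j_u-1},\qquad x_v=(1-Y_v)^{k_v-1}.\tag{4}$$

Define $\psi_k(x)=\max_{0\le Y\le1}[1-(1-Y)^k-kxY]\ge0$. Explicitly,

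$$\psi_1(x)=1-x,\qquad\psi_k(x)=1-kx+(k-1)x^{k/(k-1)}\quad(k\ge2).$$

The *value* of the system is

$$V=\min_xF(x),\qquad F(x)=\sum_up_u\left[1-(1-X_u)^{j_u}\right]+\sum_vq_v\psi_{k_v}(x_v).\tag{5}$$

**Lemma 1.** *$V$ is the minimum of $\Phi$ over the solutions of (4). In particular, $V$ is unchanged if the two sides of the system are exchanged.*

**Lemma 2.** *For the random network of a profile, $\nu/N\to V$ in probability. Hence $n_{\rm D}(\ell)=1-V$.*

**Lemma 3.** *Adding links between unused stubs does not decrease $V$. Moreover, take countably many systems with values $V_i$ and multiply their masses by weights $\omega_i$, keeping the total stub mass finite. In their union, merge the classes of equal degree on each side. The resulting system has value at least $\sum_i\omega_iV_i$.*

Lemma 2 is the version for countably many types of the formulas in Refs. [5, 6]. We include a short proof. It uses the zero-temperature limit of Ref. [5] and the connection between belief propagation and fractional matchings [11]. Lemma 3 is a concavity argument of a kind familiar from the interpolation method [12].

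Since $F$ is concave in $\ell$, the function $n_{\rm D}(\ell)$ is convex, so finding the best profile is a convex problem. If $p=q$, as in both model families of Ref. [3], the out-in profile that links only equal degrees attains $n_{\rm D}^{\min}$. By convexity, $n_{\rm D}$ is nonincreasing along the whole segment from the uncorrelated profile to this one.

## II. Discussion

We set out to find how far degree correlations can lower the number of driver nodes. Their worst-case limit is governed by the mismatch between the in- and out-degree distributions. When the two agree, correlations can do as well as any wiring, however heterogeneous the degrees. When they differ, a gap of up to $\tau/e$ can remain. For the distributions that approach this bound, no refinement of the correlated random network model can reproduce the most controllable networks. Theorem 3 identifies a separate obstacle: even when a good profile exists, tuning the four coefficients may not find it.

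Two questions remain. For $\delta\ge3$ we have not determined $g_\delta(\tau)$ exactly at intermediate $\tau$. In addition, our extremal examples use very large hubs, and the degrees in Theorem 3 span many scales. It would be useful to know the largest gaps under a bound on the maximum degree.

## III. Methods

### A. The matching formula

*Proof of Lemma 1.* At a solution of (4), $Y_v$ attains the maximum that defines $\psi_{k_v}(x_v)$. Therefore $\Phi(x,y)=F(x)\ge V$.

Conversely, $F$ is continuous on a compact product of intervals, so it has a minimizer. For any $x$, define $y$ by the first equation of (4). If $k_v=1$, then $\partial F/\partial x_v=q_v(Y_v-1)\le0$ everywhere, so we may choose a minimizer with all such $x_v$ equal to 1. If $k_v\ge2$, then

$$\frac{\partial F}{\partial x_v}=k_vq_v\left[Y_v-1+x_v^{1/(k_v-1)}\right].$$

This derivative is nonpositive at $x_v=0$ and nonnegative at $x_v=1$. It therefore vanishes at the minimizer, even on the boundary. This gives the second equation of (4). ∎

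*Proof of Lemma 2.* We use the standard local limit of the configuration model. Let $T$ be the following random tree. Its root link has end classes $(u,v)$ with probability $\ell_{uv}/c$. An out-vertex of class $u$ has $j_u-1$ further neighbors, whose classes are independent with law $\ell_{uv}/(j_up_u)$. In-vertices branch symmetrically.

Exposing links one at a time shows that the neighborhoods of two random links converge to independent copies of $T$. Hence the average over links of a bounded function of a fixed-radius neighborhood converges in probability to its expectation on $T$. Note also that, given the class of one end of the root link, all branches at that end are independent and identically distributed. This includes the branch through the root link.

*Lower bound on $\nu$.* Fix $\epsilon>0$. On each link $st$, where $s$ is the out-vertex, consider messages satisfying

$$a_{s\to t}=\frac1{\epsilon+\sum_{t'\ne t}b_{t'\to s}},\qquad b_{t\to s}=\frac1{1+\sum_{s'\ne s}a_{s'\to t}}.\tag{6}$$

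The sums run over the other links at $s$ and at $t$. We iterate these equations starting from $b=0$. The iterates of $b$ are nondecreasing in both the number of steps and $\epsilon$, and those of $a$ are nonincreasing in both.

Let $B_s$ and $A_t$ be the sums of all messages entering $s$ and $t$. After any number of steps, the weights

$$\phi_{st}=\min\left\{\frac{a_{s\to t}}{1+A_t},\ \frac{b_{t\to s}}{\epsilon+B_s}\right\}$$

sum to at most 1 at each vertex. In a finite bipartite graph their total is therefore at most $\nu$. They are local functions, so $\nu/N\ge c\,\mathbb E\phi-o(1)$ in probability, where $\phi$ is the weight of the root link of $T$. By bounded convergence the same holds for the limit of the iteration. This limit solves (6), and both terms in the minimum then equal $ab/(1+ab)$.

Now let $\epsilon\downarrow0$, so that $a\uparrow a^*$ and $b\downarrow b^*$. Call a message *active* if $a^*=\infty$ or $b^*>0$, respectively. By (6),

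$$\text{a message is active exactly when no other link brings an active message to its sender.}\tag{7}$$

Let $y_u$ and $x_v$ be the probabilities that vertices of classes $u$ and $v$ send an active message toward the root link or across it. Independence of the branches shows that they solve (4).

Let $C$ consist of the out-vertices receiving at least one active message and the in-vertices receiving at least two. For the root link $st$, binomial probabilities and (4) give

$$c\,\mathbb E\left[\frac{\mathbf 1_{s\in C}}{\deg s}+\frac{\mathbf 1_{t\in C}}{\deg t}\right]=\sum_up_u\left[1-(1-X_u)^{j_u}\right]+\sum_vq_v\left[1-(1-Y_v)^{k_v}-k_vY_vx_v\right]=\Phi(x,y).\tag{8}$$

The total weight at a vertex of $C$ is $B_s/(\epsilon+B_s)$ or $A_t/(1+A_t)$, and it tends to 1. If both ends of a link lie in $C$, then $b_{t\to s}\to0$ while $B_s$ stays bounded away from 0, so $\phi_{st}\to0$. We also have

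$$\phi\ge\phi\,\mathbf 1_{s\in C}+\phi\,\mathbf 1_{t\in C}-\phi\,\mathbf 1_{s,t\in C}.$$

Taking expectations and using the exchangeability of the branches at each end, we obtain $\liminf_{\epsilon\to0}c\,\mathbb E\phi\ge\Phi(x,y)\ge V$.

*Upper bound on $\nu$.* Take a solution of (4) with $\Phi=V$. Let the vertices at depth $n$ of $T$ send active messages toward the root independently, with probabilities $y_u$ or $x_v$ according to their classes. Propagate these messages by rule (7), including across the root link. By (4) the resulting laws are consistent in $n$, so they define messages at all depths. Define $C$ as before. Equation (8) holds again.

The set $C$ contains an end of the root link. Indeed, if $s\notin C$, then $s\to t$ is active and $t\to s$ is not. Thus $t$ receives a second active message and lies in $C$.

Let $f_n(s)$ be the conditional probability that $s\in C$, given the ball of radius $n$ around $s$ with its classes but without messages. Define $f_n(t)$ likewise. By exchangeability, these functions of the ball do not depend on which incident link is the root. Martingale convergence gives $\lim_n[f_n(s)+f_n(t)]\ge1$ almost surely.

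Apply $f_n$ to the non-isolated vertices of the finite graph, with value 1 on balls that do not occur in $T$. Every matching has size at most

$$\sum_{\text{links }st}\left[\frac{f_n(s)}{\deg s}+\frac{f_n(t)}{\deg t}\right]+\sum_{\text{links }st}\big(1-f_n(s)-f_n(t)\big)_+ ,$$

because the first sum is the total of $f_n$ over vertices. After division by $N$, the first sum converges to $V$ by (8). The second converges to a number that tends to 0 as $n\to\infty$. ∎

*Proof of Lemma 3.* The first claim holds because $F$ is nondecreasing in each $\ell_{uv}$. For the second, take any $x$ on the merged in-classes and give each original in-class the entry of its degree. The quantity $X$ of a merged out-class is the mass-weighted mean of the corresponding quantities of its parts. Since $1-(1-X)^j$ is concave, $F(x)\ge\sum_i\omega_iF_i(x)\ge\sum_i\omega_iV_i$. ∎

### B. Constructing the profile

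We first record how the lemmas are used. Suppose that a weighted family of systems uses mass at most $p_j$ of each out-degree $j$, and at most $q_k$ of each in-degree $k$. Add the remaining nodes of nonzero degree as a system without links, which has value 0, and merge equal degrees. The unused stubs have the same total mass on both sides, so we can link them all, for example in product form.

The resulting matrix $\ell_{jk}$ defines an out-in profile through (1). For that profile $X_u$ depends only on $u_{\rm out}$, and $Y_v$ only on $v_{\rm in}$. Its solutions of (4) and their values of $\Phi$ are therefore those of the merged system. Lemmas 1–3 give

$$n_{\rm D}(\ell)\le1-\sum_i\omega_iV_i.\tag{9}$$

For $k\ge2$ we can write $\psi_k(x)=1-x+x(k-1)(x^{1/(k-1)}-1)$. Hence

$$\psi_k(x)\ge\psi_\infty(x):=1-x+x\ln x,\qquad\lim_{k\to\infty}\psi_k(x)=\psi_\infty(x).\tag{10}$$

By (3), $\kappa_k=\max_x[(1-x)^k-\psi_\infty(x)]$, which is nonnegative and nonincreasing in $k$. To see that it tends to zero, bound the bracket by $x-x\ln x$ for $x\le k^{-1/2}$, and by $(1-x)^k$ otherwise.

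*Proof of Theorem 1.* Consider the system with one out-class of degree $a$ and one in-class of degree $b$, both of unit mass, and with link mass $\min(a,b)$.

If $a=b$, its value is 1 by Lemma 2, since regular bipartite graphs have perfect matchings. If $a<b$, then (10) gives

$$F(x)=1-(1-x)^a+\psi_b(x)\ge1-\kappa_a.$$

By the symmetry in Lemma 1, the value is always at least $1-\kappa_{\min(a,b)}$.

Put $m_k=\min(p_k,q_k)$ for $k\ge1$, so that $\sum_km_k=w(1-\tau)$. On the positive degrees, each of the remainders $p-m$ and $q-m$ has mass at least $w\tau$. Choose $\pi_{ab}\ge0$ of total mass $w\tau$ whose marginals are bounded by these remainders. Use the systems $(k,k)$ with weights $m_k$ and the systems $(a,b)$ with weights $\pi_{ab}$. Equation (9) yields

$$n_{\rm D}(\ell)\le1-w+\sum_{a,b}\pi_{ab}\,\kappa_{\min(a,b)}.$$

The last sum is at most $\kappa_\delta\tau w$. Since $\kappa_{\min(a,b)}\le\kappa_a+\kappa_b$, it is also at most $\sum_k\kappa_k|p_k-q_k|$. ∎

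### C. Distributions that resist all correlations

Here we prove the lower bounds in Theorem 2. The case $\tau=0$ is trivial, so fix $\tau>0$ and integers $\delta<d<H$. Let the in-degree be $d$ with probability $\tau$ and $\delta$ otherwise. Independently, let the out-degree be $H$ with probability

$$h=\tau\,\frac{d-\delta}{H-\delta}<\tau,$$

and $\delta$ otherwise. The two means agree, $n_{\rm D}^{\min}=0$, and the asymmetry is $\tau$. We call the nodes of out-degree $H$ hubs.

*Linear regime.* For any profile, a constant vector $x_v=x$ gives $X_u=x$. Equation (5) then implies

$$n_{\rm D}(\ell)\ge(1-x)^\delta-(1-\tau)\psi_\delta(x)-\tau\psi_d(x)-h.$$

For $\delta\in\{1,2\}$ we have $\psi_\delta(x)=(1-x)^\delta$. In these cases, and for any $\delta$ when $\tau=1$, the right side equals $\tau[(1-x)^\delta-\psi_d(x)]-h$. Choose $x$ attaining (3), and let $H\to\infty$ and then $d\to\infty$. This gives $g_\delta(\tau)\ge\kappa_\delta\tau$. Together with Theorem 1, it proves (i), (ii) and $g_\delta(1)=\kappa_\delta$.

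*Small asymmetry.* Let $\delta\ge3$ and $\tau<1$. Apply (5) with the sides exchanged, taking $y=0$ on hubs and $y=1$ elsewhere. Since $\psi_k(0)=1$ and $\psi_k(1)=0$, we obtain

$$n_{\rm D}(\ell)\ge\sum_vq_v(1-Y_v)^{k_v}-h,$$

where $Y_v$ is the fraction of the links entering class $v$ that come from non-hubs.

Let $\xi$ be the fraction of the links entering nodes of in-degree $\delta$ that come from hubs. Let $\lambda$ be the mean number of links from non-hubs to a node of in-degree $d$. Jensen's inequality gives

$$n_{\rm D}(\ell)\ge(1-\tau)\xi^\delta+\tau(1-\lambda/d)^d-h.$$

Counting the out-stubs of non-hubs gives $(1-\tau)\delta(1-\xi)+\tau\lambda\le\delta$. Hence $\lambda\le\delta/\tau$ and $(1-\tau)\xi\ge\tau(\lambda-\delta)/\delta$. Letting $H\to\infty$ and then $d\to\infty$, we find

$$g_\delta(\tau)\ge\min_{\lambda\ge0}\left[\left(\frac{\tau(\lambda-\delta)_+}{\delta}\right)^\delta+\tau e^{-\lambda}\right].$$

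Put $\lambda_0=(\delta-1)\ln\frac1\tau-\delta\ln\ln\frac1\tau$. For $\lambda\le\lambda_0$ the second term is at least $(\tau\ln\frac1\tau)^\delta$. For $\lambda\ge\lambda_0$ the first term is at least $(1-o(1))(\frac{\delta-1}{\delta}\tau\ln\frac1\tau)^\delta$. This proves the asymptotic lower bound in (iii).

### D. Nearly symmetric distributions

It remains to prove the asymptotic upper bound in Theorem 2(iii). Fix $\delta\ge3$, let $\tau>0$ be small, and set

$$\mu=(\delta-1)\ln\frac1\tau,\qquad\eta=\frac{\tau\mu}{\delta(1-\tau)}.$$

Note that $\eta\mu\to0$ as $\tau\to0$.

For $j,a,b\ge\delta$ we build a system $S(j,a,b)$. Each side has a *main* class of degree $j$ and mass $1-\tau$, and a *minor* class of mass $\tau$. The minor out-class has degree $a$, and the minor in-class has degree $b$.

Each class uses a fraction $\theta$ of its stubs. A minor class of degree $k$ has $\theta=\min(1,\mu/k)$, so it uses stub mass at most $\tau\mu$. On the side whose minor class uses less, the main class has $\theta=1$. On the other side we choose the main class's $\theta\in[1-\eta,1]$ so that both sides use the same total $M$. Thus $(1-\tau)j\le M\le j+\tau\mu$.

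Let $\rho_u=\theta_uj_up_u/M$ and $\rho_v=\theta_vk_vq_v/M$, and set $\ell_{uv}=M\rho_u\rho_v$. The numbers $\rho$ sum to 1 on each side, and a minor class has $\rho\le\delta\eta/j\le\eta$.

**Lemma 4.** *As $\tau\to0$, the value of $S(j,a,b)$ is at least $1-(1+o(1))\eta^\delta$, uniformly in $j,a,b\ge\delta$.*

*Proof.* Take a solution of (4) with $\Phi=V$, and now write $x=\sum_v\rho_vx_v$ and $y=\sum_u\rho_uy_u$. Then $X_u=\theta_ux$ and $Y_v=\theta_vy$, so

$$y=\sum_u\rho_u(1-\theta_ux)^{j_u-1},\qquad x=\sum_v\rho_v(1-\theta_vy)^{k_v-1}.\tag{11}$$

With $G_{\rm o}(x)=\sum_up_u(1-\theta_ux)^{j_u}$ and $G_{\rm i}(y)=\sum_vq_v(1-\theta_vy)^{k_v}$, we have

$$1-V=G_{\rm o}(x)+G_{\rm i}(y)+Mxy-1.\tag{12}$$

The function $G_{\rm o}$ is convex, with $G_{\rm o}(0)=1$ and $G_{\rm o}'(x)=-My$. Hence $G_{\rm o}(x)+Mxy\le1$, and

$$1-V\le G_{\rm i}(y).\tag{13}$$

Suppose the lemma fails. Then $1-V\ge(1+\gamma)\eta^\delta$ for a fixed $\gamma>0$ along a sequence of systems with $\tau\to0$. Exchanging the sides if necessary, we may assume $x\le y$. Passing to a subsequence, we may assume that $(x,y)$ converges and that $j$ is constant or tends to infinity.

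*Step 1: $y\to1$.* If $j$ is constant, the limit of $(x,y)$ satisfies $y=(1-x)^{j-1}$ and $x=(1-y)^{j-1}$. The right side of (12) tends to

$$(j-1)xy-(1-x)(1-y)=x\sum_{i=1}^{j-1}\left[(1-x)^{j-1}-(1-x)^i\right].$$

Because $j\ge3$, this is negative for $0<x<1$, whereas $1-V>0$. The limit with $x\le y$ must therefore be $(0,1)$.

If $j\to\infty$, then $y\ge x\ge(1-\eta)(1-y)^{j-1}$ forces $jy\to\infty$. Consequently $G_{\rm i}(y)\to0$, and (11) gives

$$Mxy\le jy\,\big(1-(1-\eta)y\big)^{j-1}+\tau\mu\to0.$$

Since (12) is positive, $G_{\rm o}(x)\to1$, so $jx\to0$. Thus $y\ge(1-\eta)(1-x)^{j-1}\to1$.

*Step 2: $z:=1-y=o(\eta)$.* The first equation of (11) and Bernoulli's inequality give $z\le(j+\eta\mu)x\le2jx$.

In the second equation, the main class contributes at most $(\eta+z)^{j-1}$. For the minor class, the factor $(1-\theta_vy)^{b-1}$ is at most $z^2$ if $b\le\mu$, and at most $e^{-2\mu y/3}$ if $b>\mu$. It tends to zero in both cases, and its weight is at most $\delta\eta/j$. Therefore

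$$z\le2j(\eta+z)^{j-1}+o(\eta).$$

As $\eta+z\to0$, we have $j(\eta+z)^{j-2}\to0$ uniformly in $j\ge3$. Hence $z=o(\eta+z)$, that is, $z=o(\eta)$.

*Step 3.* By (13),

$$1-V\le(\eta+z)^\delta+\tau\max\left\{z^\delta,\ e^{-\mu(1-z)}\right\}.$$

Since $\mu z\to0$ and $\tau e^{-\mu}=\tau^\delta=o(\eta^\delta)$, the right side is $(1+o(1))\eta^\delta$. This contradicts our assumption. ∎

Now take $m_j$ and $\pi_{ab}$ from the proof of Theorem 1, and give $S(j,a,b)$ the weight $m_j\pi_{ab}/[w\tau(1-\tau)]$. These weights sum to $w$. The main classes use exactly the masses $m_j$, and the minor classes use the marginals of $\pi$. Equation (9) and Lemma 4 give

$$n_{\rm D}(\ell)-n_{\rm D}^{\min}\le(1+o(1))\,w\,\eta^\delta,$$

uniformly in $P$. This completes the proof of Theorem 2. ∎

### E. Maximum-entropy profiles

*Proof of Theorem 3.* Choose $\delta$ with $\kappa_\delta\le\varepsilon$, and an integer $R\ge3$ with $14/R<\varepsilon$. Let $k_1$ be sufficiently large in terms of $\delta$ and $R$, and put $k_{i+1}=k_i^3$.

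There are $R$ ordinary types. Type $i$ has in-degree $k_i$, out-degree $\delta$ and probability $(1-h)/R$. There is also one hub type, with in-degree $\delta$, out-degree $H$ and probability $h$. Equality of the means requires

$$h(H-\delta)=(1-h)\Big(\frac1R\sum_ik_i-\delta\Big),$$

and we take $H$ so large that $h\le1/R$. All degrees are at least $\delta$, so Theorem 1 gives (i). None of the four degrees at the ends of a link is constant, so all four coefficients are defined.

*Exponential profiles.* We first consider positive profiles of the form

$$\ell(u,v)=\alpha(u)\,\beta(v)\exp(u^{\mathsf T}\Lambda v),\tag{14}$$

where $\Lambda$ is a real $2\times2$ matrix. Let $f_{li}$ be the fraction of the links entering ordinary type $i$ that come from ordinary type $l$. Counting the out-stubs of type $l$ gives $k_if_{li}\le\delta$. For $k_1\ge2R\delta$, hubs therefore supply at least half of the links entering each ordinary type.

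By (14), the ratio of the links from type $l$ to the links from hubs, at target type $i$, has the form $A_le^{-\sigma_lk_i}$. Here $A_l>0$, and $\sigma_l=\sigma+\lambda k_l$ for constants $\sigma$ and $\lambda$. Thus

$$f_{li}\le A_le^{-\sigma_lk_i}\le2f_{li}\le2\delta/k_i\le1.\tag{15}$$

Call a pair $(l,i)$ *heavy* if $1<i<R$ and $k_if_{li}\ge R^{-2}$. For a heavy pair, comparing (15) at $i$ with (15) at $i+1$ and at $i-1$ gives

$$e^{\sigma_l(k_{i+1}-k_i)}\ge\frac{k_{i+1}}{2\delta R^2k_i},\qquad e^{\sigma_l(k_i-k_{i-1})}\le R^2k_i.$$

For large $k_1$ these inequalities imply

$$1/k_{i+1}\le\sigma_l\le1/k_{i-1}.\tag{16}$$

*Few heavy pairs are disjoint.* Suppose there are ten heavy pairs with distinct first entries and distinct second entries. Order them by the second entry, and keep the first, fourth, seventh and tenth. Call these $(l_n,i_n)$ for $n=1,\dots,4$, and put $T_n=\sigma_{l_n}$. Since $i_{n+1}\ge i_n+3$, inequality (16) gives

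$$0<T_n\le1/k_1,\qquad T_{n+1}\le T_n^3.$$

For $n\le3$ put $K_n=\max(k_{l_n},k_{l_4})$. The number $T_n-T_4=|\lambda|\,|k_{l_n}-k_{l_4}|$ lies both in $[T_n/2,T_n]$ and in $[|\lambda|K_n/2,|\lambda|K_n]$. Hence the ratios $T_n/T_{n'}$ and $K_n/K_{n'}$ agree within a factor of 4.

Since $T_1/T_2\ge k_1^2>4$, we have $K_1>K_2$, and therefore $K_1\ge K_2^3$. It follows that

$$\frac1{T_2}\ge\frac{T_1}{T_2}\ge\frac{K_2^2}4,\qquad\frac1{T_2^2}\le\frac{T_2}{T_3}\le4K_2.$$

Together these force $K_2\le4$, contradicting $K_2\ge k_1$.

The bipartite graph of heavy pairs thus has no matching of size ten. By Kőnig's theorem, at most nine out- or in-classes meet all heavy pairs. Add to these the in-classes of types 1 and $R$, and both classes of hubs. The selected classes have total mass at most $11/R+2h\le13/R$.

Every link that avoids the selected classes belongs to one of at most $R^2$ pairs, each of link mass at most $R^{-3}$. So a set of classes of mass at most $13/R$ meets all links except a mass of at most $1/R$. Any sequence of networks whose profiles tend to $\ell$ therefore satisfies

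$$\nu/N\le14/R+o(1).\tag{17}$$

There are finitely many sets of classes, so this covering property, and with it (17), also holds for limits of profiles of the form (14).

*All maximum-entropy profiles.* Let $\mathcal H(\ell)$ be the entropy of $\ell/c$, let $r(\ell)$ be the vector of coefficients, and let $r^*$ be attainable. Let $\ell_n$ maximize $\mathcal H(\ell)-n\|r(\ell)-r^*\|^2$ over all profiles.

The profile $\ell_n$ is positive, because otherwise moving toward the uncorrelated profile would increase the entropy with infinite slope. The Lagrange conditions then show that $\ell_n$ has the form (14). Every limit point of the sequence has coefficients $r^*$, and has entropy at least that of any other profile with these coefficients. By strict concavity it is the maximum-entropy profile. Equation (17) now proves (ii).

*Conditioned pairings.* Let $L=cN$. The number of stub pairings with link counts $L_{uv}=N\ell(u,v)$ is proportional to $1/\prod_{u,v}L_{uv}!$. By Stirling's formula it is proportional to $\exp[L\mathcal H(\ell)+O(\ln N)]$. There are only polynomially many tables of counts, and every profile can be rounded to such a table with error $O(1/N)$.

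Let $\ell^*$ maximize the entropy among the profiles whose coefficients lie in the closure of the box. By convexity, $\ell^*$ is a limit of profiles whose coefficients lie in the open box. The profile of the conditioned pairing therefore converges in probability to $\ell^*$. Since $\ell^*$ is the maximum-entropy profile for its own coefficients, (17) applies and proves (iii). ∎

## References

[1] Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási, Controllability of complex networks, Nature **473**, 167 (2011).

[2] G. Menichetti, L. Dall'Asta and G. Bianconi, Network controllability is determined by the density of low in-degree and out-degree nodes, Phys. Rev. Lett. **113**, 078701 (2014).

[3] M. Pósfai, Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási, Effect of correlations on network controllability, Sci. Rep. **3**, 1067 (2013); arXiv:1203.5161.

[4] A. Ghasemi, M. Pósfai and R. M. D'Souza, Diversity of structural controllability of complex networks with given degree sequence, arXiv:1905.06581.

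[5] C. Bordenave, M. Lelarge and J. Salez, Matchings on infinite graphs, Probab. Theory Relat. Fields **157**, 183 (2013); arXiv:1102.0712.

[6] T. Ameen, F. Sentenac and S. H. Yu, Flexibility allocation in random bipartite matching markets: exact matching rates and dominance regimes, arXiv:2604.02295.

[7] M. Dietzfelbinger and M. Rink, Towards optimal degree-distributions for left-perfect matchings in random bipartite graphs, arXiv:1203.1506.

[8] M. E. J. Newman, Mixing patterns in networks, Phys. Rev. E **67**, 026126 (2003).

[9] A. Frieze and P. Melsted, Maximum matchings in random bipartite graphs and the space utilization of cuckoo hashtables, arXiv:0910.5535.

[10] L. Zdeborová and M. Mézard, The number of matchings in random graphs, J. Stat. Mech. P05003 (2006).

[11] M. Lelarge, Loopy annealing belief propagation for vertex cover and matching: convergence, LP relaxation, correctness and Bethe approximation, preprint (2014).

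[12] J. Salez, The interpolation method for random graphs with prescribed degrees, arXiv:1404.6647.
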